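# A SHORT PROOF OF THE RESTRICTED ISOMETRY PROPERTY FOR ECHO STATE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent network can remember more input samples than it has nodes, provided that the input is sparse. Yap, Charles and Rozell made this precise for linear Echo State Networks whose orthogonal connectivity matrix has uniformly random eigenvalues and whose feed-forward vector weights all eigenvectors equally. For length-$N$ inputs and an orthonormal basis of coherence $\mu$, they showed that $CK\delta^{-2}\mu^2\log^4N$ nodes give the Restricted Isometry Property of order $2K$ and conditioning $\delta$ with probability $1-O(N^{-1})$. Their proof imports a theorem on subsampled Fourier matrices. Here we give a short self-contained proof, with $\log^3N$ in place of $\log^4N$, from one exact telescoping identity, scalar exponential bounds and a union bound. The eigenvalues may form independent uniform conjugate pairs, or the connectivity matrix may be Haar distributed.

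***Index Terms***— Compressed Sensing, Echo State Networks, Restricted Isometry Property, Multilevel Sampling

## 1. INTRODUCTION

A network that processes a time series has access to the past only through its present state. How much of the past this state determines is known as the network's Short Term Memory (STM) capacity. For linear networks driven by independent Gaussian inputs, the capacity is at most the number of nodes [1, 2]. Ganguli and Sompolinsky argued from an approximation of the dynamics that sparse inputs escape this limit [3].

Yap, Charles and Rozell [4, Theorem 4.1] treated the exact dynamics. They showed that a linear Echo State Network (ESN) with suitable random orthogonal connectivity satisfies the Restricted Isometry Property (RIP), so that sparse inputs can be recovered stably from its state. Their argument identifies the state with random samples of a trigonometric polynomial and then quotes the RIP for such samples [5]. The difficulty lies in the quoted result. The proofs of it that we know use either estimates for suprema of random processes or multiscale approximations whose errors must be tracked.

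In this paper, we replace approximation by an identity. We write the square of a trigonometric polynomial exactly as a sum of averages of functions drawn from fixed finite families. Chernoff's bound controls each member of each family, and the resulting inequalities survive averaging. This proves the theorem of [4], under its assumptions on the network, for every conditioning $\delta\in(0,1)$ and with one logarithm fewer. The only concentration result that we quote is Hoeffding's inequality. The proof occupies Sections 3 and 4. Section 5 extends it to Haar-distributed connectivity, where the eigenvalues are dependent.

## 2. LINEAR ECHO STATE NETWORKS

We consider $M$ nodes that start from $\boldsymbol x[0]=0$ and respond to a scalar input $s[n]$ according to

$$\boldsymbol x[n]=\boldsymbol W\boldsymbol x[n-1]+\boldsymbol z\,s[n].$$

With $\boldsymbol s=(s[N],\dots,s[1])^T$, the state after $N$ steps is

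$$\boldsymbol x[N]=\boldsymbol A\boldsymbol s,\qquad \boldsymbol A=[\,\boldsymbol z\mid\boldsymbol W\boldsymbol z\mid\cdots\mid\boldsymbol W^{N-1}\boldsymbol z\,].$$

Our assumptions are those of [4], in the precise form given in its journal version [6]. First, $\boldsymbol W=\boldsymbol U\boldsymbol D\boldsymbol U^H$ is real orthogonal, with $\boldsymbol U$ unitary and $\boldsymbol D$ diagonal. Its eigenvalues are $e^{\pm jt_1},\dots,e^{\pm jt_m}$, where $j=\sqrt{-1}$, $m=\lfloor M/2\rfloor$, and the angles $t_k$ are independent and uniform on $[0,2\pi)$. We also allow odd $M$, in which case there is one more eigenvalue, equal to $1$ or $-1$. Second, $\boldsymbol z=M^{-1/2}\boldsymbol U\boldsymbol 1$. The factor $M^{-1/2}$ appears in [6] and is left implicit in [4]. It gives $\boldsymbol A$ unit columns.

Inputs are expanded in the columns of a unitary matrix $\boldsymbol\Psi\in\mathbb C^{N\times N}$. The Fourier transforms of these columns, and the *coherence* of $\boldsymbol\Psi$, are

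$$\phi_i(t)=\sum_{k=0}^{N-1}\boldsymbol\Psi_{k,i}\,e^{jkt},\qquad \mu=\max_{1\le i\le N}\ \sup_t|\phi_i(t)|.$$

Parseval's identity and the Cauchy–Schwarz inequality give $1\le\mu\le\sqrt N$.

## 3. THE RESTRICTED ISOMETRY PROPERTY

A matrix $\boldsymbol B$ satisfies RIP-$(2K,\delta)$ if $\big|\|\boldsymbol B\boldsymbol\alpha\|_2^2-1\big|\le\delta$ for every complex unit vector $\boldsymbol\alpha$ with at most $2K$ nonzero entries.

For random Fourier samples, the RIP goes back to Candès and Tao [7]. The proof of Rudelson and Vershynin [8], refined in [5], combines symmetrization, Dudley's entropy integral, covering estimates and a concentration inequality for suprema. Dirksen [9] streamlined the tail estimate while retaining the entropy bound.

The closest argument to ours is the elementary one of Haviv and Regev [10], which follows Bourgain [11]. They approximate a function at several scales by Maurey's method of random sampling [12], split the domain into approximate level sets, and account for the points where an approximation fails. Their simpler analysis gives a factor $\delta^{-4}$. A second analysis, with a doubly indexed family of increments, gives $\delta^{-2}$ up to powers of $\log(1/\delta)$. Brugiapaglia, Dirksen, Jung and Rauhut [13] recast these ideas in terms of generic chaining and obtained the count $K\mu^2\delta^{-2}\log^2(K\mu^2/\delta)\log N$. Recently, Burstein, Iosevich and Krause [14] used entropic mirror descent to save another logarithm at fixed $\delta$, for finite unitary matrices with entries of equal modulus.

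We borrow Maurey's sampling and the following principle from [10, 11]: a function built from about $r$ sampled terms is affordable in a union bound if its size is about $1/r$. We combine these with the antithetic differences of multilevel Monte Carlo simulation [15, 16], which vanish wherever the function being estimated is linear. The result is the following identity, which we have not found in the literature.

Let $\mathcal D$ be a set of at most $J$ measurable functions from a space $\Omega$ to $[-1,1]$, where $J\ge2$. Fix an integer $\ell\ge1$, and let $r$ range over $1,2,4,\dots,R=2^\ell$.

**Lemma 3.1.** *There are families $\mathcal F_r$, each consisting of at most $J^{4r}$ functions bounded in absolute value by $24\ell/r$, with the following property. For every $u$ in the convex hull of $\mathcal D$, there are random functions $f_r\in\mathcal F_r$ such that, at every point of $\Omega$,*

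$$u^2=\sum_r\mathbb E_u f_r,\qquad\quad \sum_r\mathbb E_u|f_r|\le24u^2+400\,\ell\,2^{-\ell}. \tag{1}$$

*Here $\mathbb E_u$ averages over the choice of the $f_r$.*

*Proof.* Let $T_r(y)=y$ if $|y|\le16\ell/r$, and $T_r(y)=0$ otherwise. Let each of $a,b,c,d$ be an average of $r$ elements of $\mathcal D$, with repetitions allowed. For $r<R$ put

$$f_r=\frac{T_r(ac)+T_r(ad)+T_r(bc)+T_r(bd)}{4}-T_{2r}\!\left(\frac{a+b}{2}\cdot\frac{c+d}{2}\right), \tag{2}$$

and for $r=R$ put $f_R=T_R(ac)$. Let $\mathcal F_r$ consist of all functions obtained in this way. There are at most $J^{4r}$ of them, and $|f_r|\le16\ell/r+8\ell/r$.

The weights that express $u$ as a convex combination define a random element of $\mathcal D$ with mean $u$. Form $a,b,c,d$ from $4r$ independent copies of this element, and set $g_r=\mathbb E_uT_r(ac)$. The functions $(a+b)/2$ and $(c+d)/2$ are independent averages of $2r$ copies. Hence $\mathbb E_uf_r=g_r-g_{2r}$ for $r<R$, while $\mathbb E_uf_R=g_R$. The sum telescopes to $g_1$. Since $T_1$ is the identity on $[-1,1]$, we have $g_1=\mathbb E_u(ac)=u^2$.

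For the inequality, fix $r<R$ and a point of $\Omega$ at which $u^2\le2\ell/r$. Hoeffding's inequality [17] says that an average of $r$ independent variables in $[-1,1]$ deviates from its mean by more than $y$ with probability at most $2e^{-ry^2/2}$. Thus, with probability at least $1-8e^{-\ell}$, all of $a,b,c,d$ lie within $\sqrt{2\ell/r}$ of $u$. In that event all five products in (2) have absolute value at most $8\ell/r$. Nothing is truncated, and expanding the last product shows that $f_r=0$. Therefore, at every point of $\Omega$,

$$\mathbb E_u|f_r|\le\frac{24\ell}{r}\Big(\mathbf 1\{2\ell/r<u^2\}+8e^{-\ell}\Big)\qquad(r<R).$$

Summing these two geometric series gives at most $24u^2+384\ell e^{-\ell}$. Adding $|f_R|\le16\ell2^{-\ell}$ completes the proof. ∎

The families $\mathcal F_r$ do not depend on $u$, so a single union bound handles the whole convex hull. For a probability measure $P$ on $\Omega$ and points $t_1,\dots,t_m$, write $Pf=\int f\,dP$ and $P_mf=\frac1m\sum_kf(t_k)$. We require of the random points only that

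$$\mathbb E\prod_{k=1}^m h(t_k)\le(Ph)^m\quad\text{for every bounded measurable }h>0. \tag{3}$$

Independent samples from $P$ satisfy (3) with equality.

**Theorem 3.2.** *Assume (3), and let $\varepsilon,\eta\in(0,1)$. With probability at least $1-\eta$, every $u$ in the convex hull of $\mathcal D$ satisfies*

$$|P_mu^2-Pu^2|\le\varepsilon\big(24Pu^2+400\,\ell\,2^{-\ell}\big)+\frac{240\,\ell\,\big(\ell\log J+\log(2/\eta)\big)}{\varepsilon m}.$$

*Proof.* Suppose that $|f|\le B$, and put $\lambda=\varepsilon/B$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $Pe^{\pm\lambda f}\le\exp\big(\lambda(\pm Pf+\varepsilon P|f|)\big)$. By (3) and Markov's inequality, Chernoff's bound

$$|P_mf-Pf|\le\varepsilon P|f|+\frac{B\tau}{\varepsilon m} \tag{4}$$

fails with probability at most $2e^{-\tau}$. Apply this to every $f\in\mathcal F_r$, for every $r$, with $B=24\ell/r$ and $\tau=\tau_r=5r\log J+\log(2/\eta)$. The total failure probability is at most

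$$\sum_r2J^{4r}e^{-\tau_r}=\eta\sum_rJ^{-r}\le\eta.$$

When all these inequalities hold, the identity in (1) gives, for every $u$,

$$|P_mu^2-Pu^2|\le\sum_r\mathbb E_u|P_mf_r-Pf_r|\le\varepsilon P\Big(\sum_r\mathbb E_u|f_r|\Big)+\frac{24\ell}{\varepsilon m}\sum_r\frac{\tau_r}{r}.$$

Now use the inequality in (1), together with $\sum_r\tau_r/r\le5(\ell+1)\log J+2\log(2/\eta)$. ∎

## 4. RIP FOR ECHO STATE NETWORKS

To apply Theorem 3.2, we pass to the eigenbasis of $\boldsymbol W$, as in [4]. For a coefficient vector $\boldsymbol\alpha$, let $p=\sum_i\alpha_i\phi_i$. Because $\boldsymbol W^k\boldsymbol z=M^{-1/2}\boldsymbol U\boldsymbol D^k\boldsymbol 1$, the entries of $\boldsymbol U^H\boldsymbol A\boldsymbol\Psi\boldsymbol\alpha$ are the values of $M^{-1/2}p$ at the eigenvalue angles. Consequently,

$$\|\boldsymbol A\boldsymbol\Psi\boldsymbol\alpha\|_2^2=\frac1M\sum_{e^{jt}\in\operatorname{spec}\boldsymbol W}|p(t)|^2,\qquad \|\boldsymbol\alpha\|_2^2=\frac1{2\pi}\int_0^{2\pi}|p(t)|^2\,dt, \tag{5}$$

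where eigenvalues are counted with multiplicity.

**Theorem 4.1.** *There is an absolute constant $C$ for which the following holds. Let the network and the basis $\boldsymbol\Psi$ be as in Section 2. Let $N\ge2$, $1\le K\le N$ and $\delta,\eta\in(0,1)$, and put $S=4K\mu^2$. If*

$$M\ge C\,\delta^{-2}S\log S\,\big(\log S\,\log N+\log(1/\eta)\big), \tag{6}$$

*then $\boldsymbol A\boldsymbol\Psi$ satisfies RIP-$(2K,\delta)$ with probability at least $1-\eta$. In particular, for another absolute constant $C'$, it does so with probability at least $1-N^{-1}$ whenever*

$$M\ge C'K\delta^{-2}\mu^2\log^3N.$$

*Proof.* Let $P$ be the uniform distribution of the angles. Let $\boldsymbol\alpha$ be a unit vector with at most $2K$ nonzero entries, and put

$$w(t)=\tfrac12\big(|p(t)|^2+|p(-t)|^2\big).$$

By (5), $Pw=1$. Also $|p|^2\le\mu^2\|\boldsymbol\alpha\|_1^2\le S/2$, so $0\le w\le S/2$. At most two eigenvalues lie outside the $m$ conjugate pairs (here, at most one), so (5) gives

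$$\big|\|\boldsymbol A\boldsymbol\Psi\boldsymbol\alpha\|_2^2-P_mw\big|\le S/M. \tag{7}$$

Let $\mathcal D$ consist of the functions $\pm\mu^{-1}\operatorname{Re}\phi_i(\pm t)$ and $\pm\mu^{-1}\operatorname{Im}\phi_i(\pm t)$, with all choices of signs, and take $J=8N$. The absolute values of the real and imaginary parts of the $\alpha_i$ sum to at most $\sqrt{4K}$. Hence each of the four functions $\operatorname{Re}p(\pm t)$, $\operatorname{Im}p(\pm t)$ is $\sqrt S$ times an element of the convex hull of $\mathcal D$. In other words, $w=\frac S2(u_1^2+\dots+u_4^2)$ with $u_1,\dots,u_4$ in that hull.

Take $\ell=\lceil2\log_2S\rceil$. Since $S\ge4$, we have $4\le\ell\le4\log S$ and $\ell2^{-\ell}\le2^{-\ell/2}\le1/S$. By Theorem 3.2, with probability at least $1-\eta$, every such $\boldsymbol\alpha$ satisfies

$$|P_mw-Pw|\le\varepsilon\,(24Pw+800)+\frac{480\,S\ell\,\big(\ell\log(8N)+\log(2/\eta)\big)}{\varepsilon m}. \tag{8}$$

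Choose $\varepsilon=\delta/2000$, so that the first term is at most $\delta/2$. For $C$ large enough, (6) ensures that $m\ge M/4$, that the second term is at most $\delta/4$, and that $S/M\le\delta/8$. With (7), this proves the RIP.

For the last assertion, take $\eta=1/N$ and use $S\le4N^2\le N^4$. ∎

We make three remarks. First, Theorem 4.1 contains [4, Theorem 4.1], since $\log^3N\le\log^4N/\log2$. The consequences drawn there for $\ell_1$ recovery and STM capacity therefore hold with the smaller number of nodes.

Second, the simplification comes from the exactness of (1). We never select a good approximation to $u$. Unfavorable draws of $a,b,c,d$ remain in the average and contribute only the term $8e^{-\ell}$. Thus no covering numbers, level-set partitions or exceptional sample points appear, and there is no need for symmetrization or for a concentration theorem for suprema.

Third, the same exactness explains the dependence on $\delta$. The decomposition does not involve $\delta$, which enters only through the parameter $\varepsilon$ in (4). So (6) has none of the factors $\log(1/\delta)$ found in [10, 13]. For fixed $\delta$ and $\mu$, it matches their count $K\log^2K\log N$. It does not reach the smaller count of [14].

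## 5. HAAR-DISTRIBUTED CONNECTIVITY

The eigenvalue model in [4] is motivated by random orthogonal matrices, whose spectra become uniform as $M$ grows. The eigenvalues of such a matrix are not independent, but Theorem 3.2 asks only for (3). This section is not needed for Theorem 4.1.

We use Weyl's integration formula in the following form [18, Chapter 3]. Let $\boldsymbol W$ be Haar distributed on $O(M)$, and condition on $\det\boldsymbol W$. Then $M-2m\le2$ eigenvalues are forced to equal $\pm1$, and the others are $e^{\pm jt_1},\dots,e^{\pm jt_m}$. Let $\nu$ be the uniform probability measure on $[0,\pi]$. The angles, taken in random order, have density $\frac1{m!}\det[\chi_i(t_k)]^2$ with respect to $\nu^{\otimes m}$, where $\chi_0,\dots,\chi_{m-1}$ are the following orthonormal functions in $L^2(\nu)$.

| $M$ | $\det\boldsymbol W$ | $\chi_i(t)$ |
|---|---|---|
| $2m$ | $1$ | $1$ for $i=0$, and $\sqrt2\cos(it)$ for $i\ge1$ |
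| $2m+2$ | $-1$ | $\sqrt2\sin((i+1)t)$ |
| $2m+1$ | $1$ | $\sqrt2\sin((i+\frac12)t)$ |
| $2m+1$ | $-1$ | $\sqrt2\cos((i+\frac12)t)$ |

**Theorem 5.1.** *Theorem 4.1 remains true, with larger absolute constants, if $\boldsymbol W$ is Haar distributed on $O(M)$ and $\boldsymbol z=M^{-1/2}\boldsymbol U\boldsymbol 1$ for a unitary matrix $\boldsymbol U$ of its eigenvectors.*

*Proof.* Condition on $\det\boldsymbol W$, and define $dP=\frac1m\sum_i\chi_i^2\,d\nu$. For bounded measurable $h>0$, expanding the determinants in the density (Andréief's identity) gives

$$\mathbb E\prod_kh(t_k)=\det\Big[\int h\chi_i\chi_{i'}\,d\nu\Big]_{i,i'}\le\prod_i\int h\chi_i^2\,d\nu\le(Ph)^m.$$

The two inequalities are Hadamard's inequality for positive semidefinite matrices and the inequality of arithmetic and geometric means. Thus (3) holds, and (7) and (8) follow as before.

It remains to estimate $Pw$. The nonzero functions $\chi_i^2-1$ are, up to sign, cosines with distinct positive integer frequencies. Hence $\|dP/d\nu-1\|_{L^2(\nu)}^2\le1/(2m)$. Since $w$ is even, $\int w\,d\nu=1$, and so $\int w^2\,d\nu\le S/2$. By the Cauchy–Schwarz inequality and (6),

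$$|Pw-1|\le\sqrt{S/(4m)}\le\delta/8.$$

In particular $Pw\le2$, so the first term in (8) is still at most $\delta/2$. The total error is at most $\delta/2+\delta/4+\delta/8+\delta/8=\delta$. ∎

## 6. CONCLUSIONS

We have derived the RIP for linear ESNs with random orthogonal connectivity and an equally weighted feed-forward vector from the identity (1) and scalar probability bounds. The argument needs $O(K\delta^{-2}\mu^2\log^3N)$ nodes and applies both to independent uniform eigenvalue pairs and to Haar-distributed connectivity.

The two factors $\log S$ in (6) have separate sources: the truncation level in (2) and the number of scales. It would be interesting to know whether one of them can be removed, as in [14], while keeping an exact decomposition and the factor $\delta^{-2}$. Nonlinear activations and other feed-forward vectors are outside the scope of this paper.
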